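# Sleeping Reinforcement Learning Is Hard Even with a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sleeping Reinforcement Learning, the set of available actions changes during the interaction. When this set follows a Markov process, the regret can be exponential in the number of actions $A$. The known hard instance, however, lets the agent steer the available set, which turns it into an exponentially large state space. We study the case in which the agent has no influence on availability, knows the underlying MDP, and can simulate the availability process from any set. Only the $S$ states of the MDP are then under its control. We prove that, for $S\ge9$ and horizon $H$, collecting any constant fraction of the optimal return still takes $2^{\Omega(\min\{A,\ S\log^2H,\ H^{1/50}\})}$ samples. In particular, nine states rule out every polynomial algorithm. The same holds for multistage stochastic linear programs with 36 variables per stage. We also show that planning is PSPACE-hard when each action follows its own known, independent two-state chain.

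## 1. Introduction

Sleeping Reinforcement Learning (SleRL, Drago et al., 2025) models sequential decision problems in which a low-level filter decides which actions may be played at each stage. Two extreme cases are understood. If the available sets are drawn independently across stages, the regret is asymptotically that of standard RL. If they follow an arbitrary Markov process, the regret can be exponential in $A$. Drago et al. (2025) ask which structures between these extremes remain tractable.

**Motivation.** Their lower bound uses a *sleeping lattice*: playing an action removes it, so the agent must search through exponentially many sets that it creates itself. In many applications, availability is instead driven by weather, outages, or demand. It is correlated over time, but the agent cannot affect it, and a simulator of it often exists.

There are good reasons to expect this case to be easy. A simulator removes the need to learn the process on all $2^A$ sets, because the agent can sample futures from the set it currently sees. One sampled future evaluates all action sequences at once, by dynamic programming over $S$ states. For optimal stopping and stochastic packing, this kind of access does yield approximation schemes that are polynomial in $H$ at every fixed accuracy, however large the uncontrolled process is (Chen & Goldberg, 2018; Cetin et al., 2025). We show that no such scheme exists for MDPs with nine states.

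**Original Contributions.**

- In Section 2, we define *exogenous* availability and the simulator model.
- In Section 3, we state our main result (Theorem 3.1), a sample complexity lower bound of $2^{\Omega(\min\{A,\,S\log^2H,\,H^{1/50}\})}$. When $A$ attains the minimum, it is tight up to the constant in the exponent. For constant $S$, it gives $H^{\Omega(\log H)}$. To our knowledge, this is the first superpolynomial lower bound for simulator-based planning with exogenous randomness and a constant number of controlled states.
- In Section 4, we consider actions that sleep and wake independently of each other. Such a model is easy to estimate, but we prove that planning in it is PSPACE-hard (Theorem 4.1).

Appendix A discusses related works. Complete proofs are in Appendices B and C.

## 2. The Exogenous Sleeping MDPs Setting

**Notation.** We write $[\![n]\!]:=\{1,\dots,n\}$. Logarithms are in base 2.

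**Sleeping Markov Decision Processes.** A SleMDP is a tuple $(\mathcal S,\mathcal A,C,P,R,H,\bar s)$. It has $S$ states, $A$ actions, transitions $P_h(\cdot|s,a)$, rewards $R_h(s,a)\in[0,1]$, horizon $H$, and initial state $\bar s$. We consider *per-stage disclosure*: at stage $h$, the agent observes its state and a nonempty set $\mathcal A_h\subseteq\mathcal A$ drawn from the availability model $C$, and plays an action in $\mathcal A_h$. We denote by $V^*$ the largest expected return of a policy that knows the model but does not see future sets.

**Definition 2.1** (Exogenous Availability). *Availability is exogenous if $\mathcal A_1\sim C_1$ and $\mathcal A_h\sim C_h(\cdot|\mathcal A_{h-1})$, whatever states are visited and whatever actions are played.*

This is a special case of the Markovian model of Drago et al. (2025).

**Simulator.** The algorithm knows everything except $C$. At any time, including in the middle of an episode, it may submit any pair $(h,\mathcal B)$ and receive an independent draw from $C_h(\cdot|\mathcal B)$. It has *budget* $Q$ if it sees at most $Q$ draws in total, counting both simulated and real ones. Its computation is unrestricted.

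**Regret.** Over $K$ episodes, with $T=KH$, the expected regret $\mathbb E[R_{PS}(\mathfrak A,T)]$ of an algorithm $\mathfrak A$ is $KV^*$ minus its expected total reward.

## 3. Exogenous Availability: Statistical Barrier

**Theorem 3.1** (Lower Bound – Exogenous Availability with a Simulator). *There are absolute constants $c,c_0>0$ such that the following holds. Let $S\ge9$, $H\ge c_0$, $A\ge c_0\log H$, and*
$$\Lambda:=\min\{A,\ S\log^2H,\ H^{1/50}\}.$$
*There is a known MDP with deterministic transitions, $S$ states, $A$ actions, and horizon $H$ such that, for every algorithm $\mathfrak A$ with budget $Q\le2^{c\Lambda}$:*

*(i) for some exogenous availability model, $V^*=\lceil H/2\rceil$ and*
$$\mathbb E[R_{PS}(\mathfrak A,T)]\ge\left(1-2^{-c\Lambda}\right)KV^*;$$

*(ii) if $\mathfrak A$ outputs an estimate of $V^*$, then for some exogenous availability model its error exceeds $H/8$ with probability at least $1/3$.*

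*Proof Sketch.* The full proof is in Appendix B. The availability process carries a hidden *label*, one of at most $S/4$ values. The agent's state carries a *claim* about this label. Each *level* of the instance replaces both.

A level consists of many rounds. In each round, the agent tries to guess a random string bit by bit, and its claim determines which positions it is excused from guessing. The label is replaced when the string falls in a rare secret set, the *trap*, and the claim is replaced when the guess succeeds. The shape of the trap depends on the label. An agent with the right claim can make the two events coincide exactly. An agent with a wrong claim stays wrong, except with probability inversely proportional to the number of labels. A wrong claim can therefore survive $\Theta(S\log H)$ levels with probability $H^{-1/5}$, which repetition amplifies.

To learn the label, an algorithm must find two elements of the same trap, because a single element reveals nothing about its shape. This takes $H^{\Omega(1)}$ attempts, and each attempt requires learning a label of the next level. These costs multiply across levels, whereas the lengths of the levels only add. $\square$

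**Tightness.** Without a simulator, UCBVI on the augmented state space has regret $\widetilde{\mathcal O}(H\sqrt{SAT2^A}+H^4S^2A2^{2A})$ (Drago et al., 2025, Theorem 4.1). Hence, whenever $\Lambda=A$ and $S\le2^A$, the number of samples needed to obtain half of the optimal return is $2^{\Theta(A)}$. In this range, exogeneity, knowledge of the MDP, and a simulator together improve at most the constant in the exponent.

**Corollary 3.2** (Fixed Dimension). *With $S=9$ and $A=\lceil9\log^2H\rceil$, estimating $V^*$ within $H/8$, or obtaining a constant fraction of it, takes $H^{\Omega(\log H)}$ samples. The estimation bound also holds for $H$-stage stochastic linear programs with 36 variables per stage, coefficients in $\{-1,0,1\}$, and randomness only in the right-hand sides.*

*Proof.* For large $H$, we have $\Lambda=9\log^2H$, which gives the first claim. For $S=9$, an optimal policy in the instances of Appendix B needs only four of the actions. For these, introduce variables $x_h(s,a)\ge0$ adapted to the availability process, and maximize $\mathbb E\sum_{h,s,a}R_h(s,a)x_h(s,a)$ subject to
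$$x_h(s,a)\le\mathbb 1\{a\in\mathcal A_h\},\qquad\sum_ax_1(s,a)=\mathbb 1\{s=\bar s\},$$
$$\sum_ax_{h+1}(s',a)=\sum_{s,a}P_h(s'|s,a)x_h(s,a).$$
Feasible solutions are exactly the state-action distributions of randomized policies, conditioned on the availability history. Hence the optimal value is $V^*$. $\square$

**Remark 3.1** (Lookahead). With per-episode disclosure, a known MDP is solved by one pass of value iteration. Partial foresight is not enough. If we insert $\ell$ idle stages after every stage, freezing the state and the available set, then seeing $\ell$ stages ahead reveals nothing at decision times. Part (i) thus holds with $H$ replaced by $\lfloor H/(\ell+1)\rfloor$. The bound stays superpolynomial for $\ell=H^{0.99}$.

## 4. Independent Actions: Computational Barrier

Theorem 3.1 relies on a kernel $C$ that can only be sampled. One may hope to avoid it by giving $C$ a simple form. We say that availability is *action-wise independent* if it is exogenous and the processes $(\mathbb 1\{a\in\mathcal A_h\})_h$, for $a\in\mathcal A$, are independent two-state Markov chains with stage-dependent transitions. Such a model has only $\mathcal O(AH)$ parameters.

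**Theorem 4.1** (Hardness – Action-wise Independent Availability). *Given the full description of an action-wise independent SleMDP, approximating $V^*$ within $1/5$ is PSPACE-hard. This holds even if transitions are deterministic, two actions are always available, and every other action sleeps until a known stage, at which a fair coin fixes its availability for the rest of the episode.*

*Proof Sketch.* The MDP runs the verifier of Shamir (1992), and the agent is the prover. The verifier's past coins are stored in the available set. An agent can always pretend that an available action is asleep, so we pay it for not doing so. Appendix C gives the details. $\square$

## 5. Discussion and Conclusions

Table 1 places our results next to those of Drago et al. (2025).

| Availability | Given to the agent | Result |
|---|---|---|
| Independent across stages | Rewards | Regret $\widetilde\Theta(H\sqrt{SAT})$ for large $T$ (Drago et al.) |
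| Markovian, steered by the agent | Rewards | Regret $\Omega(H\sqrt{SAT2^{A/2}})$ (Drago et al.) |
| Exogenous | MDP and simulator | $2^{\Omega(\Lambda)}$ samples (Theorem 3.1) |
| Action-wise independent | Entire model | PSPACE-hard (Theorem 4.1) |

*Table 1.* Results for per-stage disclosure.

The difficulty of Markovian availability does not come only from the agent's ability to reach exponentially many sets. A few controlled states, combined with randomness that the agent merely watches, already create it. A tractable model must restrict more than who controls the availability.

**Future Works.** We do not prove a matching upper bound when $A$ is much larger than $S\log^2H$, and we have not optimized the constants 9 and $1/50$. Theorem 4.1 uses stage-dependent chains and polynomially many states. It leaves open the complexity of time-homogeneous independent chains.

## A. Related Works

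**Sleeping Bandits and RL.** Kleinberg et al. (2010) study bandits with changing action sets. Boutilier et al. (2018) show that planning is polynomial when the sets are redrawn independently at every visit. Merlis (2024), Drago et al. (2025), and Chen & Zhang (2026) give regret bounds for one-step lookahead and for varying action sets.

**Exogenous Inputs and Simulators.** Sinclair et al. (2023) and Maran et al. (2026) study learning with exogenous inputs. Sparse sampling (Kearns et al., 2002) plans at a cost that is independent of the number of states but exponential in the horizon. Its lower bound, like the sleeping lattice, hides a reward in an exponentially large controlled space. For optimal stopping with payoffs in $[0,1]$, Chen & Goldberg (2018) reach accuracy $\varepsilon$ with $\exp(\mathcal O(\varepsilon^{-2}))H^{\mathcal O(1/\varepsilon)}$ simulations. For stochastic packing, Cetin et al. (2025) reach accuracy $\varepsilon H$ with a number of simulated paths per decision that does not depend on $H$.

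**Lower Bounds.** Shapiro & Nemirovski (2005) argue, from the size of sampled scenario trees, that multistage stochastic programs are intractable in general. Corollary 3.2 gives a superpolynomial bound that applies to all algorithms, in fixed decision dimension. Dyer & Stougie (2006) prove PSPACE-hardness when probabilities depend on decisions. The closest result in spirit is by Braverman & Pasricha (2014), who prove hardness for pricing deeply compounded options.

**Techniques.** Passing a false claim from one level to the next is the principle of the sum-check protocol (Lund et al., 1992). There, the verifier stores an entire polynomial in each round. Our traps make a level polynomially costly while using constant memory. Step 2 of Lemma B.2 follows the simulation argument behind conflict complexity (Gavinsky et al., 2019), and random tags are standard in generic-group bounds (Shoup, 1997). Theorem 4.1 adapts Shamir's observation that his verifier needs little workspace if it can reread its coins.

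## B. Proof of Theorem 3.1

### B.1. Construction of the Instances

Fix a power of two $q\ge2$ and integers $m\ge3$, $J,M\ge1$, and $b\ge\log(2q)$. Set
$$d=\log q+2,\quad L=5d,\quad t=2L+m,\quad N=2^m,\quad p=2^{-L-m},\quad n=d/p+1.$$
The set of labels is $\mathcal Z=\{0,\dots,q-1\}$.

**Free Positions.** A Hamming ball of radius $d=L/5$ in $\{0,1\}^L$ has at most $2^{4d}$ points, since the binary entropy of $1/5$ is below $4/5$. We can therefore greedily choose words $\gamma^z\in\{0,1\}^L$, for $z\in\mathcal Z$, at pairwise distance at least $d$. Let $I_z=\{2i-\gamma^z_i:i\in[\![L]\!]\}\subset[\![2L]\!]$. Then
$$|I_z|=L,\qquad|I_z\setminus I_v|\ge d\quad\text{for }v\ne z.$$

**Traps.** An *outcome* is a string $o=(\alpha,\beta)\in\{0,1\}^{2L}\times\{0,1\}^m$. A *$z$-trap* is a set
$$D=\{(\alpha,\beta):\ \alpha_i=\sigma_i\text{ for all }i\in[\![2L]\!]\setminus I_z,\ \ \beta=\omega(\alpha)\},$$
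where the $\sigma_i$ are bits and $\omega:\{0,1\}^{2L}\to\{0,1\}^m$ is a function. Every trap contains a fraction $p$ of the outcomes. Let $\mu_z$ be the law of $D$ when $\sigma$ and $\omega$ are uniform and independent.

**Schedule.** An episode starts with $M$ *trials*. A trial consists of $J$ *levels* followed by one *check* stage. A level consists of $n$ *rounds*, and a round has stages $0,\dots,t+1$.

Each stage shows a *symbol* in $\mathcal Z$. Stage 0 shows 0. Stages $1,\dots,t$ show the bits of a uniform outcome. Stage $t+1$ shows a uniform $g\in\mathcal Z$. After the trials, the symbol is always 0.

**Hidden Process.** Fix $\theta\in\{0,1\}$. Each round has a *type* in $\mathcal Z\times\{\mathsf{open},\mathsf{closed}\}$, and a round of type $(z,\mathsf{open})$ has a $z$-trap.

- The first round of every trial has type $(\theta,\mathsf{open})$.
- An open round *fires* if its outcome is in its trap or if it is the last round of its level. If it does not fire, the next round has the same type.
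- When a round fires, its symbol $g$ is the *output* of the level. The remaining rounds of the level have type $(g,\mathsf{closed})$, and the next level starts with type $(g,\mathsf{open})$.
- The check stage shows the output of level $J$.

**Tags.** For each round $r$ of the episode, fix an injection $\phi_r$ from pairs $(\nu,\chi)$, with $\nu\in\{0,1\}^b$ and $\chi$ a type, into $\{0,1\}^{3b}$. Also fix a $z$-trap $D_{r,\nu,z}$ for every $\nu$ and $z$. When round $r$ starts with type $\chi$, a uniform $\nu$ is drawn and the round receives the *tag* $\phi_r(\nu,\chi)$. If $\chi=(z,\mathsf{open})$, its trap is $D_{r,\nu,z}$.

We call *world $\theta$* the distribution over instances in which the injections are uniform and $D_{r,\nu,z}\sim\mu_z$, all independently.

**Actions and Availability.** There are $2q$ *regular* actions $(y,u)\in\mathcal Z\times\{0,1\}$ and $3b+t$ *flag* actions. At a stage with symbol $y$, the available regular actions are $(y,0)$ and $(y,1)$. The available flags spell out the current tag and the outcome bits shown so far, padded with zeros. No flag is available outside the rounds.

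In a fixed instance, the tag determines the type and the trap. The available sets therefore form an exogenous Markov chain. On a set that is not of the above form, or whose tag is outside the range of $\phi_r$, the kernel returns $\{(0,0)\}$.

**States and Transitions.** There is an absorbing state $\dagger$, and every flag leads to it. The other states are pairs $(v,\eta)$ of a *claim* $v\in\mathcal Z$ and a mode $\eta\in\{0,1,\mathsf{miss},\mathsf{closed}\}$. The initial state is $\bar s=(0,\mathsf{closed})$. A regular action $(y,u)$ leaves $(v,\eta)$ unchanged, except in these cases.

1. At stage 0, if $\eta\ne\mathsf{closed}$ or the round is the first of its level, the next state is $(v,u)$.
2. At stage $i\in[\![t]\!]$, if $\eta\in\{0,1\}$, the next state is $(v,u)$ when $i\in I_v$ or $\eta=y$, and $(v,\mathsf{miss})$ otherwise.
3. At stage $t+1$, the agent *closes*, moving to $(y,\mathsf{closed})$, if $\eta\in\{0,1\}$. We call this a *hit*. It also closes if $\eta=\mathsf{miss}$ and the round is the last of its level.
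4. At a check stage, the next state is $\bar s$ if $v=y$, and $\dagger$ otherwise.

Thus, $u$ is a guess of the next bit, and a hit means that all positions outside $I_v$ were guessed correctly. The reward is 1 in the last $\lceil H/2\rceil$ stages in every state other than $\dagger$, and 0 otherwise. This MDP is the same in all instances.

After adding unreachable states and never-available actions, the construction has the required dimensions provided that
$$4q+1\le S,\qquad2q+3b+t\le A,\qquad M\big(Jn(t+2)+1\big)\le\lfloor H/2\rfloor.\tag{1}$$

### B.2. Technical Lemmas

**Lemma B.1** (Optimal Values). *Every instance of world 0 has $V^*=\lceil H/2\rceil$. Every instance of world 1 has*
$$V^*\le\lceil H/2\rceil\exp\left(-Me^{-3J/q}\right).$$

*Proof.* Suppose that a level starts with claim $v$ equal to its label $z$. A policy that knows the instance reads $(\sigma,\omega)$ from the tag. It guesses $\sigma_i$ at the positions in $[\![2L]\!]\setminus I_z$, and the bits of $\omega(\alpha)$ at the last $m$ positions. It then hits exactly when the outcome is in the trap. So it closes in the round that fires, and its new claim equals the output. In world 0, every trial starts with $v=z=0$, and this policy passes all checks.

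For world 1, we may assume that the policy never plays a flag. Condition on the history up to the start of a level with $v\ne z$. Let $\tau$ be the round that fires and $\tau'$ the round in which the agent closes.

Given the past, an open round other than the last fires with probability exactly $p$. For it to fire and also be a hit, three disjoint groups of bits must match values that are fixed before they are drawn:

- the $L$ bits in $[\![2L]\!]\setminus I_z$ must match $\sigma$;
- the bits in $I_z\setminus I_v$, at least $d$ of them, must match the agent's guesses;
- the last $m$ bits must match $\omega(\alpha)$.

This has probability at most $p2^{-d}$. Therefore,
$$\Pr(\tau=\tau'<n)\le\sum_{r\ge1}(1-p)^{r-1}p\,2^{-d}=2^{-d},\qquad\Pr(\tau=n)=(1-p)^{d/p}\le2^{-d}.$$

If $\tau\ne\tau'$, consider the later of the two rounds. Its symbol $g$ is drawn after the symbol of the earlier one, and after it is determined that this round fires or closes the agent. The two symbols thus agree with probability $1/q$.

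Altogether, the new claim equals the output with probability at most $2\cdot2^{-d}+1/q=3/(2q)$. In world 1, every trial starts with $v=0\ne z=1$. Given the past, it ends in $\dagger$ with probability at least $(1-3/(2q))^J\ge e^{-3J/q}$, where we used $1-x\ge e^{-2x}$ on $[0,3/4]$. A positive return requires surviving all $M$ trials. $\square$

**Lemma B.2** (Indistinguishability). *For every algorithm with budget $Q$, the laws of its transcript in worlds 0 and 1 have total variation distance at most*
$$Q\,(4/N)^J+6Q^22^{-b}.$$

*Proof.* Since availability is exogenous and the MDP is known, we treat real draws as simulator calls. We may assume $Q\le2^b$.

**Step 1: tags carry no information.** Consider the following *ideal experiment*. Whenever a call starts a round, its tag is uniform among the strings not yet returned or submitted for that round. If the round is open, its trap is a fresh draw from $\mu_z$. Any submitted tag that was never returned is rejected as invalid.

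In the real experiment, reveal the injections and traps only when they are needed. The two experiments can be coupled to agree until one of two events occurs.

- Two calls draw the same $\nu$. This has probability at most $Q^22^{-b-1}$.
- The algorithm submits a valid tag that it never received. Each call does so with probability at most $2q2^b/(2^{3b}-Q)\le2^{1-b}$.

In each world, the coupling fails with probability at most $3Q^22^{-b}$. It remains to bound the distance between the two ideal experiments by $Q(4/N)^J$.

In the ideal experiment, the returned tags are the nodes of a forest. A call that leaves the final stage of a node $x$, with outcome $o$ and symbol $g$, adds an edge marked $(o,g)$. The edge leads to a new node or, at the end of level $J$, to a leaf.

A *block of level $i$* consists of a node that starts level $i$ and its descendants within that level. Leaves count as blocks of level $J+1$. Blocks of level 1 have label $\theta$. In a block with label $z$, we give every node an independent trap from $\mu_z$; those of closed nodes are never used. To find the label of a child block, follow the path to it through its parent block. The label is the symbol $g$ of the first edge whose outcome lies in the trap of its source, or of the last edge if there is none.

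An *$i$-procedure* is a randomized procedure that grows such a forest by itself and may *request* the labels of level-$i$ blocks. It has no other access to $\theta$ or to the traps. Every answer in the ideal experiment, except the check symbols, can be generated without such access. Our algorithm is therefore a $(J+1)$-procedure with at most $Q$ requests.

**Step 2: removing one level.** We show that, for $i\in[\![J]\!]$, every $(i+1)$-procedure can be simulated by an $i$-procedure. In each world, the output has the same law, and the expected number of requests is multiplied by at most $4/N$.

To answer a request, the simulation walks down the relevant path of the level-$i$ block. At each node $x$, it *tests* whether the outcome $o$ on the outgoing edge lies in the trap of $x$. It stops at the first positive answer or at the last edge. It stores and reuses all answers, as well as any label it has requested.

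Let $z$ be the label of the block. Consider a new test $(x,o)$, with $o=(\alpha,\beta)$, after $\kappa$ other outcomes have been tested at $x$. Let $\pi_z$ be the conditional probability of a positive answer under $\mu_z$.

If $\kappa=0$, then $\pi_z=2^{-L}2^{-m}=p$ for every $z$. If $1\le\kappa\le N/2$, then $\pi_z\le2/N$. To see this, condition also on $\sigma$. If $\alpha$ disagrees with $\sigma$, the answer is negative. Otherwise, the earlier answers either show that $\omega(\alpha)$ equals a string different from $\beta$, or exclude at most $\kappa$ of its $N$ equally likely values. In all cases the probability is at most $1/(N-\kappa)\le2/N$.

The simulation answers as follows.

- If $\kappa=0$, it answers positively with probability $p$.
- If $1\le\kappa\le N/2$, it draws $U$ uniformly from $[0,1]$. If $U>2/N$, it answers negatively. Otherwise, it requests $z$ and answers positively if and only if $U\le\pi_z$.
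- If $\kappa>N/2$, it requests $z$ and answers positively with probability $\pi_z$.

Every answer has the correct conditional law, so the simulation is exact.

Call a new test a *revisit* if $\kappa\ge1$. *Each walk makes at most one revisit.* Indeed, a node is tested only after all edges on the path to it within the block have been tested. So, once a walk makes a new test, none of the later nodes on its path has ever been tested. The number of revisits is thus at most the number of requests of the $(i+1)$-procedure.

The second case triggers a request with probability at most $2/N$ per revisit. The third case triggers at most one request per block, and only in a block that has already had $N/2$ revisits. Each case contributes at most $2/N$ times the expected number of revisits, which proves the claim.

**Step 3: conclusion.** Applying Step 2 $J$ times gives a 1-procedure that makes at most $Q(4/N)^J$ requests in expectation. Until its first request, its run does not depend on $\theta$. Its output laws in the two worlds are therefore within distance $Q(4/N)^J$. $\square$

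### B.3. Choice of the Parameters

Let $\lambda=\log H$. For $c_0$ large enough, $\Lambda\ge600\lambda$. Let $q$ be the largest power of two not exceeding $\max\{2,\Lambda/(5\lambda^2)\}$, and set
$$m=\lfloor\lambda/4\rfloor,\qquad J=\left\lfloor\frac{\Lambda}{300\lambda}\right\rfloor,\qquad M=\lceil\sqrt H\rceil,\qquad b=\lfloor\Lambda/4\rfloor.$$
The following estimates hold when $c_0$ is large enough.

**Condition (1).** Either $q=2$ or $q\le S/5$, so $4q+1\le S$. Since $q\le H^{1/50}$, we have $t=10d+m\le\lambda$ and $b\ge\log(2q)$. Moreover,
$$2q+3b+t\le4+\Lambda/\lambda^2+3\Lambda/4+\Lambda/600\le\Lambda\le A.$$
Finally, $n=d(4q)^5N+1$, so the trials occupy
$$\mathcal O\big(H^{1/2}\cdot H^{1/50}\cdot H^{1/10}\cdot H^{1/4}\cdot\lambda^2\big)=\mathcal O(H^{0.87}\lambda^2)$$
stages, which is at most $\lfloor H/2\rfloor$.

**Values.** Since $q\ge\Lambda/(10\lambda^2)$, we have $3J/q\le\lambda/10$, and so $e^{-3J/q}\ge H^{-1/5}$. By Lemma B.1, every instance of world 1 has
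$$V^*\le\lceil H/2\rceil\exp(-H^{3/10})\le\lceil H/2\rceil\,2^{-\Lambda}.$$

**Distance.** Since $m-2\ge\lambda/5$ and $J\ge\Lambda/(600\lambda)$, we have $(4/N)^J\le2^{-\Lambda/3000}$. Take $c=1/7000$ and $Q\le2^{c\Lambda}$. The distance $\delta$ of Lemma B.2 then satisfies
$$\delta+2^{-\Lambda}\le2^{c\Lambda-\Lambda/3000}+12\cdot2^{2c\Lambda-\Lambda/4}+2^{-\Lambda}\le2^{-c\Lambda}.$$

**Conclusion.** Let $G\in[0,1]$ be the algorithm's total reward divided by $K\lceil H/2\rceil$. In a fixed instance, simulator calls act as internal randomness, so the expected return of each episode is at most $V^*$. Thus, $\mathbb E[G]\le2^{-\Lambda}$ in world 1, and $\mathbb E[G]\le2^{-\Lambda}+\delta\le2^{-c\Lambda}$ in world 0. Some instance of world 0 attains at most this average, which proves (i).

The optimal values in the two worlds differ by more than $H/4$. An estimate that is within $H/8$ with probability above $2/3$ in every instance would therefore force $\delta>1/3$. This is a contradiction, which proves (ii). $\square$

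## C. Proof of Theorem 4.1

We reduce from deciding a quantified Boolean formula $\Psi$ with a 3-CNF matrix, which is PSPACE-complete. We may assume that each variable occurs at most three times. To achieve this, replace every occurrence by a new, innermost, existentially quantified copy, and tie each variable to its copies by a cycle of implications.

We use the following protocol (Shamir, 1992; Shen, 1992). It works over any finite field $\mathbb F$ and has $J=\mathrm{poly}(|\Psi|)$ rounds. The verifier holds a claim $v\in\mathbb F$. In each round:

1. The prover sends a univariate polynomial $f$ of degree at most 3.
2. The verifier checks a fixed identity involving $v$, $f(0)$, $f(1)$, and at most one earlier challenge.
3. The verifier draws a public uniform challenge $r\in\mathbb F$ and sets $v=f(r)$.

At the end, the verifier compares $v$ with the product of the arithmetized clauses, evaluated at earlier challenges. If $\Psi$ is true, some prover is always accepted. Otherwise, every prover is accepted with probability at most $3J/|\mathbb F|$.

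Let $|\mathbb F|$ be the smallest power of two that is at least $6J$. If the verifier can reread its challenges, it stores only $\mathcal O(1)$ field elements, and so has polynomially many configurations. These are the states of the MDP. Its schedule of receiving and reading bits depends only on $\Psi$, and we let it complete the schedule even after a failed check.

Two actions are always available, and the agent uses them to send the prover's bits. Each challenge bit has its own action. This action sleeps until the stage at which the bit is drawn. It then wakes with probability $1/2$ and keeps its status for the rest of the episode.

At a stage that reads a challenge bit, playing that bit's action is interpreted as 1 and earns reward 1. Any other action is interpreted as 0 and earns nothing. At all other stages, challenge actions have the effect of sending 0. A final stage pays 1 if the verifier accepts.

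Let $W$ be the number of reading stages, and let $X$ be the number of them at which the relevant action is available. Then $\mathbb E[X]=W/2$. Let $Y$ be the number of those $X$ stages at which the agent does not play that action. The return is
$$X-Y+\mathbb 1\{\text{accept}\}\le X+\mathbb 1\{\text{accept and }Y=0\}.$$
When $Y=0$, the verifier has read its true challenges, so the run is a legitimate execution of the protocol. Hence, $V^*=W/2+1$ if $\Psi$ is true, and $V^*\le W/2+1/2$ if it is false. An approximation within $1/5$ separates the two cases. $\square$
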